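# The Price of an $\mathcal H_\infty$ Guarantee in Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of the standard $\mathcal H_\infty$ controller is controlled by the gap between the realized and the worst-case disturbance. We determine how much regret is forced on *every* causal controller, linear or not, that guarantees an attenuation level $\gamma$. The plant is linear and known, its state is measured, and the quadratic cost is positive definite. Regret is evaluated on bounded signals, while the guarantee must hold for all disturbances. The answer is governed by one matrix $\Omega$ from the $\mathcal H_\infty$ Riccati equation. Any finite family of controllers can be merged into one that has the guarantee. Its regret to each member is, up to a logarithmic term, the largest squared $\Omega$-norm of that member's deviation from the $\mathcal H_\infty$ law, whatever the horizon. When the upper and lower values of the attenuation game differ, the leading constant is optimal as $\gamma$ tends to its minimum $\gamma^\star$. For every such plant, with or without a saddle point, the worst-case dynamic regret that remains with perfect predictions of a disturbance of duration $T$ is of order $\min\{T,\|\Omega\|\}$ for $\gamma^\star\le\gamma\le2\gamma^\star$.

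## I. INTRODUCTION

This paper concerns linear time-invariant systems driven by non-stochastic disturbances. An $\mathcal H_\infty$ design bounds the cost by $\gamma^2$ times the disturbance energy, for every disturbance and horizon [2], [3]. Through the small-gain theorem, this also certifies stability under unmodelled dynamics. Karapetyan, Iannelli and Lygeros [1] proposed to measure the conservatism of such a design by its regret. They bounded the dynamic regret of the standard controller in terms of the *disturbance-reality gap*, assuming a pure saddle point, and raised the case without a saddle point as a further question. Their bound is about one controller. It leaves open whether the conservatism comes from that controller or from the guarantee itself.

Without the guarantee, much is known about regret. Sublinear policy regret against linear feedback was obtained in [4], $O(\log^3T)$ for quadratic costs in [5], and $O(\log T)$ by Xu [6], who also obtains $O(\log N)$ against $N$ policies. Low regret has been combined with the optimal competitive ratio, up to an additive term that grows with the horizon [7]. Untrusted predictions are treated through the competitive ratio in [8], and trusted preview in [9]. The minimax problem for general initial states is studied in [10], [11]. A regret bound against the $\mathcal H_\infty$ controller does not give an $\mathcal H_\infty$ guarantee, because its additive term depends on a bound on the disturbance amplitude, which a small-gain argument does not have.

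We keep the guarantee exactly and minimize regret over all causal controllers. Let $u=-Kx$ be the standard controller at level $\gamma$, let $\Omega$ be the weight on $u+Kx$ in the associated completion of squares, and let $\delta=\|\Omega\|$. Call $\|u+Kx\|_\Omega^2$ the *exposure* of an input, and allow a bias $\beta\ge0$ in the gain inequality. For a known plant with measured state and positive definite weights, and $\gamma\le2\gamma^\star$, we prove the following.

1. Given finitely many controllers, one controller with the guarantee has regret at most $(\sqrt D-\sqrt\beta)_+^2$, plus a logarithmic term, to each of them. Here $D$ is that controller's *peak* exposure on the realized disturbance. The regret bound requires a known amplitude bound, but the guarantee does not (Theorem III.1).
2. If the upper and lower values of the attenuation game differ, then $\delta\asymp(\gamma-\gamma^\star)^{-1}$, and the trade-off $(\sqrt D-\sqrt\beta)_+^2$ is exact up to $o(D)$ for $\log\delta\ll D\ll\delta$ (Theorem III.2). The minimax policy regret under the guarantee is then of order $\min\{T,(\gamma-\gamma^\star)^{-1}\}$, up to an additive $O(1+\log T)$ (Corollary III.1).
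3. With or without a saddle point, the dynamic regret forced by the guarantee under perfect predictions is of order $\min\{T,\delta\}$. At $\gamma=\gamma^\star$ it is therefore either bounded or linear in $T$ (Theorem IV.1).

Several ingredients have precedents. Lemma III.1 is a time-domain form of the classical description of all suboptimal controllers [3]. Spending what the opponent has given away appears in safe opponent exploitation [12] and in event-triggered control [13]. Averaging simulated trajectories, and paying for the tracking error with the gain from Jensen's inequality, is taken from [6]. Weights that favour one expert appear in [14], and the duality between wealth and regret in [15]. Memoryless relatives of our trade-off are the $(1+\epsilon,1/\epsilon)$ loss bounds of [16] and the regret frontier of [17]. The new step in the upper bound is to use the exposure itself as the regularizer. The learner's past gains then always cover the exposure of its next input.

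*Notation*: $\|\cdot\|$ is the Euclidean, spectral or $\ell_2$ norm, $\|x\|_X^2=x^\top Xx$, and $a_+=\max\{a,0\}$. Relative entropy is denoted by $\mathrm{KL}$. The letters $c,C$ denote positive constants that depend only on $(A,B,Q,R)$ and may change between lines. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. PRELIMINARIES

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t,w_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\tag{1}$$
with $(A,B)$ stabilizable, $B\neq0$ and $x_0$ given. The cost is
$$J^T(u,w)=\sum_{t<T}\ell(x_t,u_t),\qquad \ell(x,u)=\|x\|_Q^2+\|u\|_R^2,\qquad Q,R\succ0,\tag{2}$$
and $J=\lim_TJ^T$. A *controller* $\mu$ is any sequence of maps from $(x_0,\dots,x_t)$, or equivalently from $(w_0,\dots,w_{t-1})$, to $u_t$. For $w\in\ell_2$ the optimal offline cost is $J^\star(w)=\min_uJ(u,w)$.

### A. The $\mathcal H_\infty$ Problem

For $x_0=0$, the upper and lower values of the attenuation game are given by
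$$\gamma^{\star2}=\inf_\mu\sup_{0\ne w\in\ell_2}\frac{J(\mu,w)}{\|w\|^2},\qquad \gamma_{\rm off}^2=\sup_{0\ne w\in\ell_2}\frac{J^\star(w)}{\|w\|^2}.$$
We always have $\gamma_{\rm off}\le\gamma^\star$, and strict inequality excludes a pure saddle point. Unless stated otherwise, $\gamma\in(\gamma^\star,2\gamma^\star]$. **No constant $c$ or $C$ depends on $\gamma$.**

For $0\preceq M\prec\gamma^2I$ define
$$\begin{aligned}\Xi&=\gamma^2I-M,&\tilde M&=M+M\Xi^{-1}M,&\Omega&=R+B^\top\tilde MB,\\ K&=\Omega^{-1}B^\top\tilde MA,&F&=A-BK,&L&=\Xi^{-1}MF.\end{aligned}\tag{3}$$
We use the following standard facts [2, Ch. 3]. For $\gamma>\gamma^\star$, the iterates $M^{(k)}$ of the map $M\mapsto Q+K^\top RK+F^\top\tilde MF$, started at zero, are well defined. The number $\|x\|^2_{M^{(k)}}$ is the upper value of the $k$-step game from $x$ with payoff $\sum_t(\ell(x_t,u_t)-\gamma^2\|w_t\|^2)$. The iterates are nondecreasing in $k$ and nonincreasing in $\gamma$. They are bounded by $\gamma^{\star2}I$, since from rest the disturbance $w_0=x$ places the state at $x$. From now on $M$ denotes their limit, so that
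$$M=Q+K^\top RK+F^\top\tilde MF,\qquad Q\preceq M\preceq\gamma^{\star2}I.\tag{4}$$
The *central controller* $\mu^\infty$ is $u=-Kx$, and its worst-case disturbance is $w=Lx$. These are the strategies studied in [1].

Set $\delta=\delta_\gamma=\|\Omega\|\ge\lambda_{\min}(R)$. Since $\tilde M^{-1}=M^{-1}-\gamma^{-2}I$, the number $\delta_\gamma$ is nonincreasing in $\gamma$. Let $\delta_{\gamma^\star}\in(0,\infty]$ be its limit as $\gamma\downarrow\gamma^\star$.

For $\beta\ge0$, let $\mathcal M(\gamma,\beta)$ be the set of all controllers that satisfy
$$J^T(\mu,w)\le\|x_0\|_M^2+\gamma^2\sum_{t<T}\|w_t\|^2+\beta\qquad\text{for all }T\text{ and all }w.\tag{5}$$
With $\beta=0$ this is exactly the guarantee of $\mu^\infty$. When $x_0=0$ the definition also applies to $\gamma=\gamma^\star$.

By (4), $K^\top RK\preceq M$ and $F^\top MF\preceq M-Q\preceq(1-c)M$. Writing $\ell_K(y,v)=\ell(y,v-Ky)$, we obtain
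$$\|K\|\le C,\qquad\|F^k\|\le C(1-c)^k,\qquad\ell_K(y,v)\asymp\|y\|^2+\|v\|^2.\tag{6}$$

### B. Regret Definition

The *dynamic regret* is $\mathcal R(\mu,w)=J(\mu,w)-J^\star(w)$. The *regret to a controller* $\pi$ is $J^T(\mu,w)-J^T(\pi,w)$, where $\pi$ runs on its own trajectory $(x^\pi,u^\pi)$ with the same $x_0$ and $w$. The deviation of $\pi$ from the central law and its *peak exposure* are
$$v^\pi_t=u_t^\pi+Kx_t^\pi,\qquad D_T(\pi,w)=\max_{t\le T}\|v^\pi_t\|_\Omega^2.\tag{7}$$

## III. REGRET BOUNDS UNDER AN $\mathcal H_\infty$ GUARANTEE

### A. The Gap as a Budget

Let $x^+=Ax+Bu+w$ and $v=u+Kx$. Completing the square in $w$, and then in $u$ using (4), gives
$$\gamma^2\|w\|^2-\ell(x,u)+\|x\|_M^2-\|x^+\|_M^2=\|w-\Xi^{-1}M(Fx+Bv)\|_\Xi^2-\|v\|_\Omega^2.\tag{8}$$
Define the *budget*
$$S_t=\beta+\|x_0\|_M^2+\gamma^2\sum_{s<t}\|w_s\|^2-J^t-\|x_t\|_M^2.$$
It is known at time $t$, starts from $S_0=\beta$, and has increments (8).

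**Lemma III.1.** *A controller belongs to $\mathcal M(\gamma,\beta)$ if and only if $\|v_t\|_\Omega^2\le S_t$ for all $t$ and all $w$.*

*Proof*: If the condition holds, (8) gives $S_{t+1}\ge0$ for all $t$, which implies (5).

Conversely, assume (5). After any history of length $t$, the disturbance can be continued for $k$ steps so that the cost of these steps exceeds $\gamma^2$ times their energy by at least $\|x_t\|_{M^{(k)}}^2$. Applying (5) and letting $k\to\infty$ gives $S_t\ge0$. Now the choice $w_t=\Xi^{-1}M(Fx_t+Bv_t)$ yields $S_t-\|v_t\|_\Omega^2=S_{t+1}\ge0$. $\square$

Let $x^\infty$ be the state of $\mu^\infty$ under the realized disturbance, and set
$$r_t=w_t-Lx_t^\infty,\qquad E_T=\sum_{t<T}\|r_t\|_\Xi^2.$$
The signal $r$ is a closed-loop version of the gap of [1]. It vanishes exactly when $w$ is the worst-case disturbance. For any other trajectory with the same $x_0$ and $w$, the difference $y_t=x_t-x_t^\infty$ obeys $y_{t+1}=Fy_t+Bv_t$ with $y_0=0$. Define its *advantage* by
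$$g_t(y,v)=-2r_t^\top M(Fy+Bv)-\ell_K(y,v),\qquad G_T=\sum_{t<T}g_t(y_t,v_t).$$

**Lemma III.2.** *Every trajectory satisfies*
$$S_T=\beta+E_T+G_T-\|y_T\|_M^2,\tag{9}$$
$$J^T(\mu^\infty,w)-J^T(u,w)=G_T+2x_T^{\infty\top}My_T.\tag{10}$$
*For all $(y,v)$,*
$$g_t(y,v)\le C\min\{\|r_t\|^2,\ \delta\|r_t\|_\Xi^2\}.\tag{11}$$
*If $\|x_0\|\le1$ and $\|w_t\|\le1$ for all $t$, then $\|x^\infty_t\|\le C$ and*
$$|r_t^\top M(Fy+Bv)|\le C(\|y\|+\|v\|).\tag{12}$$

*Proof*: Identity (8) with $w=0$ reads
$$\|\Xi^{-1}M(Fy+Bv)\|_\Xi^2=\|v\|_\Omega^2+\|y\|_M^2-\|Fy+Bv\|_M^2-\ell_K(y,v).\tag{13}$$
By (8), $S_{t+1}-S_t=\|r_t-\Xi^{-1}My_{t+1}\|_\Xi^2-\|v_t\|_\Omega^2$. Expanding the square, inserting (13) and summing gives (9). Subtracting the budget $\beta+E_T$ of $\mu^\infty$ gives (10).

The quantity $|r_t^\top M(Fy+Bv)|$ is at most $C\|r_t\|\sqrt{\ell_K(y,v)}$ by (6). It is also at most $C\|r_t\|_\Xi\sqrt{\delta\,\ell_K(y,v)}$, by (13) and the Cauchy–Schwarz inequality. Maximizing over the value of $\ell_K$ gives (11).

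Finally, (3) and (4) give $B^\top\tilde MF=RK$, $A^\top\tilde MF=M-Q$ and $ML=(\tilde M-M)F$. Hence $A^\top ML$ and $B^\top ML$ have norm at most $C$. Since $Fy+Bv=Ay+B(v-Ky)$, and $\|x_t^\infty\|\le C$ by (6), inequality (12) follows. $\square$

For $w\in\ell_2$, apply (10) and (11) to the optimal offline trajectory and let $T\to\infty$. Both states tend to zero, so
$$\mathcal R(\mu^\infty,w)\le C\min\{\|r\|^2,\ \delta E_\infty\}.\tag{14}$$
This is a purely quadratic gap bound, and it needs no saddle point. It also determines the growth of $\delta$.

**Proposition III.1.** *We have $\delta\le C/(\gamma-\gamma^\star)$. If $\gamma_{\rm off}<\gamma^\star$, then $\delta\asymp1/(\gamma-\gamma^\star)$.*

*Proof*: The upper bound follows from $\Xi\succeq(\gamma^2-\gamma^{\star2})I$. For $x_0=0$ and $\|w\|=1$ we have $E_\infty=\gamma^2-J(\mu^\infty,w)$. Hence (14) gives
$$J(\mu^\infty,w)-\gamma_{\rm off}^2\le C\delta\,\big(\gamma^2-J(\mu^\infty,w)\big).$$
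The supremum of $J(\mu^\infty,w)$ over such $w$ is at least $\gamma^{\star2}$. Therefore $\gamma^{\star2}-\gamma_{\rm off}^2\le C\delta(\gamma^2-\gamma^{\star2})$. $\square$

### B. Regret Upper Bound

By (8), a controller risks its exposure at every step. The main result shows that one can follow it, and keep the guarantee, at the cost of only the largest of these exposures.

**Theorem III.1.** *Let $\beta\ge0$ and $W>0$. Let $\pi^1,\dots,\pi^N$ be arbitrary controllers, and let $q$ be a positive probability vector. There is a controller $\mu\in\mathcal M(\gamma,\beta)$ with the following property. Whenever $\|x_0\|$, $\|w_t\|$ and $\|v_t^{\pi^i}\|$ are at most $W$ for all $t$ and $i$,*
$$J^T(\mu,w)-J^T(\pi^i,w)\le\Big(\sqrt{D_T(\pi^i,w)}-\sqrt\beta\Big)_+^2+CW^2\log\frac{2+\delta}{q_i}\tag{15}$$
*for all $i$ and $T$. The controller needs neither $T$ nor the peak exposures in advance.*

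*Proof*: By rescaling, take $W=1$. The constants $c_1,c_2,\eta$ are fixed below and depend only on the plant.

*Step 1: the controller.* Put $\pi^0=\mu^\infty$ and simulate all $\pi^i$ on the observed disturbances. A superscript $i$ refers to $\pi^i$. Write $z_t^i=(y_t^i,v_t^i)$ and $g^i_t=g_t(z^i_t)$, so that $z^0_t=0$ and $g^0_t=0$. Set
$$\epsilon=\frac1{2+\delta},\qquad\bar q=(1-\epsilon,\epsilon q_1,\dots,\epsilon q_N),\qquad a_t^0=0,\qquad a_t^i=\sqrt{c_1+D_t(\pi^i,w)}\quad(i\ge1).$$
For a probability vector $p$ on $\{0,\dots,N\}$ let
$$\psi_t(p)=\big(\langle p,a_t\rangle-\sqrt\beta\big)_+^2+\eta^{-1}\mathrm{KL}(p\,\|\,\bar q).$$
Note that $0\le\psi_t\le\psi_{t+1}$.

Let $\tau\in\{1,2,\dots,\infty\}$ be the first time at which $E_\tau\ge c_2\epsilon$. For $t<\tau$ apply $v_t=0$. For $t\ge\tau$ put $\Gamma_t^i=G_t^i-G_\tau^i$, and let $p_t$ attain
$$\Psi_t=\max_p\ \big[\langle p,\Gamma_t\rangle-\psi_t(p)\big].$$
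Write $\bar z_t=(\bar y_t,\bar v_t)=\sum_ip_t^iz_t^i$. Apply $v_t=\bar v_t$ if $\|\bar v_t\|_\Omega^2\le S_t$, and $v_t=0$ otherwise. The input is $u_t=v_t-Kx_t$.

All these quantities are available at time $t$. By (8) and induction, $\|v_t\|^2_\Omega\le S_t$ for every disturbance, bounded or not. Hence $\mu\in\mathcal M(\gamma,\beta)$.

From now on assume the amplitude bounds. By (6), all $z^i_t$ and $(y_t,v_t)$ lie in a ball of radius $C$, on which $g_t$ is $C$-Lipschitz by (12). Choose $c_1$ so that $2\|y\|_M^2\le c_1$ on this ball.

*Step 2: the potential.* The entropy term makes $p_t$ unique and strictly positive. With $\lambda_t=2(\langle p_t,a_t\rangle-\sqrt\beta)_+$, optimality gives a number $\chi_t$ such that
$$\Gamma_t^i-\lambda_ta_t^i-\eta^{-1}\log(p_t^i/\bar q_i)=\chi_t\qquad\text{for all }i.\tag{16}$$
Therefore, for every $p$,
$$\langle p,\Gamma_t\rangle-\psi_t(p)=\chi_t-\eta^{-1}\mathrm{KL}(p\,\|\,p_t)+\lambda_t\langle p,a_t\rangle-\big(\langle p,a_t\rangle-\sqrt\beta\big)_+^2.$$
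The last two terms form a concave function of $\langle p,a_t\rangle$. It is maximal at $\langle p_t,a_t\rangle$, where it equals $(\langle p_t,a_t\rangle^2-\beta)_+$. Taking $i=0$ in (16) gives $\chi_t\ge\eta^{-1}\log(1-\epsilon)\ge-2\epsilon/\eta$. We conclude that
$$\langle p,\Gamma_t\rangle-\psi_t(p)\le\Psi_t-\eta^{-1}\mathrm{KL}(p\,\|\,p_t),\tag{17}$$
$$\Psi_t\ge\langle p_t,a_t\rangle^2-\beta-2\epsilon/\eta.\tag{18}$$
At $t=\tau$ we have $\Psi_\tau\le0$ and $p_\tau^i\propto\bar q_ie^{-\eta\lambda_\tau a_\tau^i}$. In particular $p_\tau^0\ge1-\epsilon$.

*Step 3: the tracking error.* Fix $T\ge\tau$ and suppose that $v_t=\bar v_t$ for $\tau\le t<T$. The error $e_t=y_t-\bar y_t$ satisfies $\|e_\tau\|\le C\epsilon$ and
$$e_{t+1}=Fe_t-d_t,\qquad d_t=\sum_i(p_{t+1}^i-p_t^i)\,y_{t+1}^i.$$
By (6), $\sum_{t=\tau}^T\|e_t\|\le C\epsilon+C\sum_{t=\tau}^{T-1}\|d_t\|$.

Since $g_t$ is a linear function minus $\ell_K$,
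$$g_t(\bar z_t)=\sum_ip_t^ig_t^i+V_t,\qquad V_t=\sum_ip_t^i\,\ell_K(z_t^i-\bar z_t).$$
Moreover $g_t(y_t,v_t)\ge g_t(\bar z_t)-C\|e_t\|$ and, as $\|e_T\|\le C$, also $\|y_T\|_M^2\le2\|\bar y_T\|_M^2+C\|e_T\|$. The advantage of $\mu$ is zero up to time $\tau$. Thus, with a constant $c_3$ independent of $\eta$ and $c_2$,
$$G_T-\|y_T\|_M^2+2\|\bar y_T\|_M^2\ge\sum_{t=\tau}^{T-1}\Big(\sum_ip_t^ig_t^i+V_t-c_3\|d_t\|\Big)-c_3\epsilon.\tag{19}$$

*Step 4: each summand in (19) is at least $\Psi_{t+1}-\Psi_t$.* From $\psi_{t+1}\ge\psi_t$ and (17),
$$\Psi_{t+1}\le\Psi_t+\sum_ip_{t+1}^ig_t^i-\eta^{-1}\mathrm{KL}(p_{t+1}\|p_t).$$
Choose a unit vector $\zeta$ with $\zeta^\top d_t=\|d_t\|$. Set $\phi^i=g_t^i+c_3\zeta^\top y_{t+1}^i$ and $\bar\phi=\langle p_t,\phi\rangle$. The numbers $\phi^i$ are the values of one $C$-Lipschitz function at the points $z_t^i$. Hence $|\phi^i-\bar\phi|\le C$ and $\sum_ip_t^i(\phi^i-\bar\phi)^2\le CV_t$. Fix $\eta=1/C$ for this $C$. The Gibbs variational inequality, and the bound $e^s\le1+s+s^2$ for $|s|\le1$, give
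$$\begin{aligned}\Psi_{t+1}-\Psi_t-\sum_ip_t^ig_t^i+c_3\|d_t\|&\le\langle p_{t+1}-p_t,\phi\rangle-\eta^{-1}\mathrm{KL}(p_{t+1}\|p_t)\\&\le\eta^{-1}\log\sum_ip_t^ie^{\eta(\phi^i-\bar\phi)}\le V_t.\end{aligned}$$
Since $\Psi_\tau\le0$, inequality (19) becomes
$$G_T-\|y_T\|_M^2+2\|\bar y_T\|_M^2\ge\Psi_T-c_3\epsilon.\tag{20}$$

*Step 5: the budget always suffices.* Set $c_2=c_3+2/\eta$. Combining (9), $E_T\ge c_2\epsilon$, (20) and (18),
$$S_T\ge\langle p_T,a_T\rangle^2-2\|\bar y_T\|_M^2\ge\|\bar v_T\|_\Omega^2.$$
The second inequality is the triangle inequality for the norm $(2\|y\|_M^2+\|v\|_\Omega^2)^{1/2}$, in which $z_T^i$ has length at most $a_T^i$. So $v_T=\bar v_T$, and by induction (20) holds for all $T\ge\tau$.

*Step 6: regret.* For $t<\tau$, (11) gives $G_t^i\le C\delta E_t\le C\delta\epsilon\le C$. One further step adds at most $C$, so $G_t^i\le C$ for all $t\le\tau$. By (10), this proves (15) for $T\le\tau$.

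For $T>\tau$, evaluate the objective defining $\Psi_T$ at the point mass on $i$, and use (20):
$$G_T\ge G_T^i-\big(a_T^i-\sqrt\beta\big)_+^2-\eta^{-1}\log\frac1{\epsilon q_i}-C.$$
The function $D\mapsto(\sqrt D-\sqrt\beta)_+^2$ is $1$-Lipschitz, so replacing $a_T^i$ by $\sqrt{D_T(\pi^i,w)}$ costs at most $c_1$. By (10), the regret to $\pi^i$ is at most $G_T^i-G_T+C$, and (15) follows. $\square$

*Remark*: By (16), $p_t$ is a vector of exponential weights in which each controller is charged $\lambda_t$ per unit of $a^i_t$. Each step needs the $N$ simulations and the solution of one monotone scalar equation for $\lambda_t$.

### C. Regret Lower Bound

When the two values of the game differ, the first term in (15) is necessary, including its constant. This is so even for a linear comparator and a disturbance that is fixed in advance.

**Theorem III.2.** *Suppose that $\gamma_{\rm off}<\gamma^\star$ and $x_0=0$. There are constants $c,C$ such that the following holds for all $\beta\ge0$ and $1\le D\le c\delta$. There exist a disturbance with $\|w_t\|\le1$, a horizon $T$, and a stabilizing feedback $u=-\hat Kx$ with $\|\hat K-K\|\le C\sqrt{D/\delta}$, whose deviations satisfy $\|\hat v_t\|\le1$ and $\|\hat v_t\|_\Omega^2\le D$ for all $t$, such that every $\mu\in\mathcal M(\gamma,\beta)$ has*
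$$J^T(\mu,w)-J^T(\hat K,w)\ge\big(\sqrt D-\sqrt\beta\big)_+^2-C\Big(\sqrt D+D\sqrt{D/\delta}\Big).\tag{21}$$

*Proof*: Put $\vartheta=\sqrt{D/\delta}$. By the choice of $c$, we may assume that $\vartheta$ is small and $\delta$ is large. Let $f$ be a unit vector with $\Omega f=\delta f$.

*Step 1: the disturbance.* For $\bar x\in\mathbb R^n$ consider
$$w_0=\bar x,\qquad w_t=(I-F)\bar x\quad(t\ge1).\tag{22}$$
For $t\ge1$ this gives $x_t^\infty=\bar x$ and $r_t=\bar r:=(I-F-L)\bar x$. By (14), every $w\in\ell_2$ satisfies
$$(\gamma^2-\gamma_{\rm off}^2)\|w\|^2\le\gamma^2\|w\|^2-J^\star(w)=E_\infty+\mathcal R(\mu^\infty,w)\le C\|r\|^2.$$
Apply this to (22) truncated at time $k$, divide by $k$, and let $k\to\infty$. Since $\gamma_{\rm off}<\gamma^\star$ and $\|(I-F)^{-1}\|\le C$, we get $\|\bar x\|\le C\|\bar r\|$. In particular, $I-F-L$ is invertible.

For any $v$, the vector $y=(I-F)^{-1}Bv$ satisfies $Fy+Bv=y$. So (13) gives
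$$\|v\|_\Omega^2-C\|v\|^2\le\|\Xi^{-1}M(I-F)^{-1}Bv\|_\Xi^2\le\|v\|_\Omega^2.\tag{23}$$
Let $\omega=\Xi^{-1}M(I-F)^{-1}Bf$. Then $\delta-C\le\|\omega\|_\Xi^2\le\delta$. By Proposition III.1, $\|\omega\|^2\le\delta/(\gamma^2-\gamma^{\star2})\le C\delta^2$.

Choose $\bar x$ so that $\bar r=\sigma\omega$ with $\sigma>0$. Scale it so that $\|\bar x\|$ equals a fixed constant small enough to give $\|w_t\|\le1$ in (22). Put $\alpha=\|\bar r\|_\Xi$. From $c\le\|\bar r\|\le C\sigma\delta$ we get $\alpha\ge c/\sqrt\delta$. Also $\alpha\|\omega\|_\Xi=\bar r^\top M(I-F)^{-1}Bf\le C$ by (12). Defining $h$ by $h^\top v=\bar r^\top M(I-F)^{-1}Bv$ and using (23), we have
$$\alpha\asymp\delta^{-1/2},\qquad|h^\top v|\le\alpha\|v\|_\Omega,\qquad h^\top f\ge\alpha\sqrt\delta\,(1-C/\delta).\tag{24}$$

*Step 2: the advantage on this disturbance.* For any trajectory let $\Phi_T=\sum_{t<T}\ell_K(y_t,v_t)$. Summing the recursion for $y$ gives
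$$\sum_{t<T}y_{t+1}=(I-F)^{-1}B\sum_{t<T}v_t-F(I-F)^{-1}y_T.$$
We have $r_t=\bar r$ except at $t=0$, and $\|v_0\|+\|y_T\|\le C\sqrt{\Phi_T}$ for $T\ge1$. By (10) and (12), both $G_T$ and $J^T(\mu^\infty,w)-J^T(u,w)$ are therefore within $C\sqrt{\Phi_T}$ of $-2\sum_{t<T}h^\top v_t-\Phi_T$. Hence both lie in the interval
$$\Big[-2\sum_{t<T}h^\top v_t-2\Phi_T-C,\quad2\alpha\sum_{t<T}\|v_t\|_\Omega+C\Big].\tag{25}$$

*Step 3: controllers with the guarantee.* Let $\mu\in\mathcal M(\gamma,\beta)$. We have $E_T\le\gamma^2+\alpha^2T$. By (9), (25) and Lemma III.1,
$$S_T\le b^2+\alpha^2T+2\alpha\sum_{t<T}\sqrt{S_t},\qquad b=\sqrt{\beta+C}.$$
The sequence $(b+\alpha T)^2$ satisfies this recursion with equality, so $\sqrt{S_t}\le b+\alpha t$ by induction. Using (25) again,
$$J^T(\mu^\infty,w)-J^T(\mu,w)\le2\alpha bT+\alpha^2T^2+C.\tag{26}$$

*Step 4: the comparator.* Let $\hat K=K+af\bar x^\top/\|\bar x\|^2$ with $0<a\le\vartheta$. It is stabilizing for small $\vartheta$, because $F^\top MF\preceq(1-c)M$. Its deviations are $\hat v_0=0$ and
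$$\hat v_t=-a\big(1+\bar x^\top\hat y_t/\|\bar x\|^2\big)f\qquad(t\ge1).$$
For small $\vartheta$, induction and (6) give $\|\hat v_t\|\le2a$ and $|\bar x^\top\hat y_t|/\|\bar x\|^2\le c_4a$, with a constant $c_4$. Take $a=\vartheta/(1+c_4\vartheta)$. Then $\hat v_t=-\vartheta_tf$ for $t\ge1$, where $\vartheta(1-2c_4\vartheta)\le\vartheta_t\le\vartheta$. Thus $\|\hat v_t\|_\Omega^2\le D$ and $\Phi_T\le C\vartheta^2T$.

We have $1/\delta\le\vartheta$ and, by (24), $\alpha\sqrt D\asymp\vartheta$. So (24) and (25) give
$$J^T(\mu^\infty,w)-J^T(\hat K,w)\ge2\alpha T\sqrt D\,(1-C\vartheta)-C.$$
Subtracting (26), we obtain for every $T$
$$J^T(\mu,w)-J^T(\hat K,w)\ge\alpha T\big(2\sqrt D-2b-\alpha T-C\vartheta\sqrt D\big)-C.\tag{27}$$
At $T=\lfloor(\sqrt D-b)_+/\alpha\rfloor$ the right side is at least $(\sqrt D-b)_+^2-C\vartheta D-C$. Since $b\le\sqrt\beta+C$, this gives (21). $\square$

Theorems III.1 and III.2 match when $\gamma_{\rm off}<\gamma^\star$ and $\gamma\downarrow\gamma^\star$ with $\log\delta\ll D\ll\delta$. For signals of amplitude at most one, the minimax regret to a controller of peak exposure at most $D$ is then
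$$\big(\sqrt D-\sqrt\beta\big)_+^2+o(D).$$

We next consider policy regret. Let $\mathcal K$ be a compact set of stabilizing gains that contains a ball of fixed radius around the central gain $K$ for every $\gamma\in(\gamma^\star,2\gamma^\star]$. Such sets exist by (6). In the corollary, constants may also depend on $\mathcal K$.

**Corollary III.1.** *Let $x_0=0$ and $T\ge1$. There is $\mu\in\mathcal M(\gamma,0)$ such that, for all $\hat K\in\mathcal K$ and all $w$ with $\|w_t\|\le1$,*
$$J^T(\mu,w)-J^T(\hat K,w)\le D_T(\hat K,w)+C\log\big((2+\delta)T\big).$$
*If $\gamma_{\rm off}<\gamma^\star$, the minimax policy regret*
$$\mathcal R_T^{\mathcal K}=\inf_{\mu\in\mathcal M(\gamma,0)}\ \sup_{\|w_t\|\le1}\Big[J^T(\mu,w)-\min_{\hat K\in\mathcal K}J^T(\hat K,w)\Big]$$
*satisfies*
$$c\min\Big\{T,\frac1{\gamma-\gamma^\star}\Big\}-C\le\mathcal R_T^{\mathcal K}\le C\min\Big\{T,\frac1{\gamma-\gamma^\star}\Big\}+C\log T.$$

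*Proof*: By compactness, the gains in $\mathcal K$ share an exponential decay bound. Their trajectories are thus bounded and Lipschitz in the gain, uniformly in $t$. Apply Theorem III.1, with uniform $q$, to a net of $\mathcal K$ with mesh $1/((2+\delta)T)$ and at most $(C(2+\delta)T)^{mn}$ points. Moving to the nearest net point changes $J^T$ and $D_T$ by at most $C$. This proves the first claim.

For the upper bound on $\mathcal R_T^{\mathcal K}$, use this controller and $D_T\le C\delta$ when $T>\delta$. Otherwise use $\mu^\infty$, whose cost is at most $\gamma^2T$. Proposition III.1 converts $\delta$ into $1/(\gamma-\gamma^\star)$.

For the lower bound we may assume that $\delta$ is large, since $w=0$ shows that $\mathcal R^{\mathcal K}_T\ge0$. Use (27) with $\beta=0$ and $\vartheta$ a small fixed constant, so that $\hat K\in\mathcal K$. Put $T_0=\lfloor\sqrt D/(2\alpha)\rfloor\asymp\delta$. For $T\le T_0$ the regret is at least $\alpha T\sqrt D/2-C\ge cT-C$. For $T>T_0$, set the disturbance to zero from time $T_0$ on. The comparator then pays at most $C$ more, and the cost of $\mu$ cannot decrease. $\square$

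## IV. OPTIMISTIC CONTROLLERS WITH A GUARANTEE

In [1] the central controller is compared with the certainty equivalent (CE) controller for a prediction $\bar w$,
$$u_t=-(R+B^\top PB)^{-1}B^\top\Big(PAx_t+\sum_{j\ge0}(F_2^\top)^jP\bar w_{t+j}\Big).$$
Here $P$ is the LQR Riccati solution and $F_2$ is the stable LQR closed-loop matrix. This controller is offline optimal when $w=\bar w$ [18], and its dynamic regret is at most $C\|w-\bar w\|^2$ [1, Prop. IV.1].

Let $x_0=0$, and let $w,\bar w\in\ell_2$ have amplitude at most one. The CE trajectory is then bounded by $C$. Theorem III.1 with $N=1$ gives a controller $\mu\in\mathcal M(\gamma,0)$, depending on $\bar w$ only, such that
$$\mathcal R(\mu,w)\le\mathcal R(\mathrm{CE},w)+C\delta\le C\|w-\bar w\|^2+C\delta.\tag{28}$$

To see that the term $\delta$ is necessary, let $\mathcal W_T$ be the set of disturbances with $\|w_t\|\le1$ and $w_t=0$ for $t\ge T$. For $x_0=0$ define
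$$\Pi_T(\gamma)=\sup_{w\in\mathcal W_T}\ \inf_{\mu\in\mathcal M(\gamma,0)}\mathcal R(\mu,w).$$
The controller may be tailored to $w$, so this quantity would be zero without the constraint (5). It is the regret caused by the guarantee alone.

**Theorem IV.1.** *For every plant as in Section II, all $\gamma\in[\gamma^\star,2\gamma^\star]$ and all $T\ge1$,*
$$\Pi_T(\gamma)\asymp\min\{T,\delta_\gamma\}.$$
*In particular, $\Pi_T(\gamma^\star)$ is bounded if $\delta_{\gamma^\star}<\infty$, and is of order $T$ otherwise. The second case occurs whenever $\gamma_{\rm off}<\gamma^\star$.*

*Proof*: First let $\gamma>\gamma^\star$. The upper bound follows from (28) with $\bar w=w$, and from $\mathcal R(\mu^\infty,w)\le\gamma^2T$.

*Step 1: an efficient trajectory with large exposure.* Assume that $\delta$ exceeds a sufficiently large constant, and let $\Omega f=\delta f$ with $\|f\|=1$. From $\delta f=Rf+B^\top\tilde MBf$, the vector $f$ is within $\|R\|/\delta$ of the range of $B^\top$. The map $BR^{-1}$ is injective on that range, so $\|BR^{-1}f\|\ge c$.

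For $s=\pm1$ put $k_s=-BR^{-1}f+(sI-A)Q^{-1}K^\top f$. Then
$$-2BR^{-1}f=(k_1+k_{-1})+A(k_1-k_{-1}),$$
so $\|k_s\|\ge c$ for at least one sign $s$. Fix that sign. Let $\nu$ be parallel to $k_s$, with a small constant norm, and define
$$\bar x_t=s^tQ^{-1}(sI-A^\top)\nu,\qquad\bar u_t=-s^tR^{-1}B^\top\nu,\qquad\bar w_t=\bar x_{t+1}-A\bar x_t-B\bar u_t.$$
Then $\|\bar w_t\|\le1$ and $|f^\top(\bar u_t+K\bar x_t)|=|k_s^\top\nu|\ge c_5$ for a constant $c_5>0$. The stage cost $\bar\ell=\ell(\bar x_t,\bar u_t)$ does not depend on $t$.

Let $T_0=\min\{T,\lfloor c_5^2\delta/(4\gamma^2)\rfloor\}\ge1$. Take $w_t=\bar w_t$ for $t<T_0$ and $w_t=0$ afterwards. For any trajectory put $\tilde x_t=x_t-\bar x_t$ and $\tilde u_t=u_t-\bar u_t$. For $t<T_0$ we have $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t$, and hence
$$\ell(x_t,u_t)=\bar\ell+\ell(\tilde x_t,\tilde u_t)+2s^{t+1}\nu^\top\tilde x_t-2s^{t+2}\nu^\top\tilde x_{t+1}.$$
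The last two terms telescope. Since $\|\tilde x_0\|\le C$ and $\|\tilde x_{T_0}\|^2\le C\ell(\tilde x_{T_0-1},\tilde u_{T_0-1})$,
$$J(u,w)\ge T_0\bar\ell+\tfrac12\sum_{t<T_0}\ell(\tilde x_t,\tilde u_t)-C.\tag{29}$$
On the other hand, using $\tilde u_t=-K\tilde x_t$ before $T_0$ and $u_t=-Kx_t$ afterwards shows that $J^\star(w)\le T_0\bar\ell+C$.

*Step 2: the budget is too small to follow it.* For $\mu\in\mathcal M(\gamma,0)$ and $t<T_0$, Lemma III.1 gives
$$\delta(f^\top v_t)^2\le\|v_t\|_\Omega^2\le S_t\le\gamma^2t\le c_5^2\delta/4.$$
Thus $|f^\top(\tilde u_t+K\tilde x_t)|\ge c_5/2$, and so $\ell(\tilde x_t,\tilde u_t)\ge c$. By (29),
$$\Pi_T(\gamma)\ge c\min\{T,\delta\}-C.\tag{30}$$
After enlarging $C$, this holds for small $\delta$ as well.

*Step 3: removing the additive constant.* Since $S_0=0$, every $\mu\in\mathcal M(\gamma,0)$ has $u_0=0$. On $w=(w_0,0,0,\dots)$ it pays at least $\|w_0\|_P^2$, whereas
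$$J^\star(w)=\|w_0\|_P^2-w_0^\top PB(R+B^\top PB)^{-1}B^\top Pw_0.$$
As $B\ne0$ and $P\succ0$, this gives $\Pi_T(\gamma)\ge c$. A suitable convex combination of this bound and (30) gives $\Pi_T(\gamma)\ge c\min\{T,\delta\}$.

*Step 4: the optimal level.* Since $\mathcal M(\gamma^\star,0)\subseteq\mathcal M(\gamma,0)$, the lower bound passes to the limit $\gamma\downarrow\gamma^\star$. For the upper bound, fix $w\in\mathcal W_T$ and take $\mu_\gamma\in\mathcal M(\gamma,0)$ with $\mathcal R(\mu_\gamma,w)\le C\min\{T,\delta_{\gamma^\star}\}$. By (5), the input of $\mu_\gamma$ after each disturbance history is bounded uniformly in $\gamma$. Tychonoff's theorem gives a pointwise cluster point $\mu$ as $\gamma\downarrow\gamma^\star$. Each finite-horizon cost depends continuously on finitely many inputs. So $\mu\in\mathcal M(\gamma^\star,0)$, and it obeys the same regret bound.

The last assertion of the theorem follows from Proposition III.1. $\square$

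## V. SCALAR EXAMPLE

Let $n=m=1$, $k=B^2Q/R$ and $\xi=k-Q/\gamma^2$. Then (4) reduces to a quadratic equation, whose smallest positive root is
$$M=\frac{2Q}{1-A^2-\xi+\sqrt{\big(\xi+(1-|A|)^2\big)\big(\xi+(1+|A|)^2\big)}},\qquad\text{and}\qquad\delta=R+\frac{B^2\gamma^2M}{\gamma^2-M}.$$
With $Z$ the unit delay on $\ell_2$, least squares gives $J^\star(w)=Q\langle w,(k+(I-AZ)(I-AZ)^*)^{-1}w\rangle$. Hence $\gamma_{\rm off}^2=Q/(k+(1-|A|)_+^2)$.

As $\gamma\downarrow\gamma_{\rm off}$, the root above tends to $Q/(1-|A|)$ if $|A|<1$, and to infinity otherwise. By (4) and (8), $\gamma^\star=\gamma_{\rm off}$ exactly when this limit is at most $\gamma_{\rm off}^2$. In the case of equality, the square root gives $\gamma^2-M\asymp\sqrt{\gamma-\gamma^\star}$. Theorem IV.1 now yields three regimes.

| Plant | Values of the game | Order of $\sup_T\Pi_T(\gamma)$ | Order of $\Pi_T(\gamma^\star)$ |
|---|---|---|---|
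| $k<\lvert A\rvert(1-\lvert A\rvert)$ | $\gamma_{\rm off}=\gamma^\star$ | $1$ | $1$ |
| $k=\lvert A\rvert(1-\lvert A\rvert)$ | $\gamma_{\rm off}=\gamma^\star$ | $(\gamma-\gamma^\star)^{-1/2}$ | $T$ |
| $k>\lvert A\rvert(1-\lvert A\rvert)$ | $\gamma_{\rm off}<\gamma^\star$ | $(\gamma-\gamma^\star)^{-1}$ | $T$ |

The plant $A=B=Q=R=1$ used in [1] lies in the last regime. It has $\gamma_{\rm off}^2=1$, $\gamma^{\star2}=2$ and $\delta=(3+o(1))/(\gamma^2-2)$. Consider a controller whose input stays within $a\le1$ of the central law, under disturbances of amplitude at most one. It can be given the gain $\gamma$ at a total extra cost of at most
$$\frac{(3+o(1))\,a^2}{\gamma^2-2}+O\Big(\log\frac1{\gamma^2-2}\Big),$$
over any horizon. By Theorem III.2, the constant $3$ cannot be lowered.

## VI. CONCLUSIONS

We have quantified the regret caused by an $\mathcal H_\infty$ guarantee over all causal controllers, for known plants with measured state and positive definite weights. Above the optimal level and on bounded signals, the guarantee has a one-time cost. Against any given controller this cost is at most its peak exposure plus a logarithmic term. Against the offline optimum it is of order $\|\Omega\|$. When the two values of the game differ, the cost grows like $1/(\gamma-\gamma^\star)$, and insisting on the optimal level makes regret linear in the horizon.

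The leading constant has been shown to be optimal only for $\gamma_{\rm off}<\gamma^\star$ and $\log\delta\ll D\ll\delta$. The controller of Corollary III.1 uses a net whose size is exponential in $mn$. The exact constant in Theorem IV.1, an efficient version of that controller, and the extension to output feedback remain open.
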